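\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ep}{\epsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\Z}{\mathbb Z}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Half-integer locking and coexisting gamma rhythms in a mean-field model\\
of inhibitory spiking neurons with weak endogenous noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In simulations, one population of inhibitory quadratic integrate-and-fire
neurons can oscillate at either of two gamma frequencies. The slower rhythm
has been interpreted as the damped oscillation of a balanced state, kept alive
by the fluctuations of the recurrent input. We study the self-consistent
Fokker--Planck equation of such a population (equal in-degrees $K$, Poisson
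and diffusion approximations) and prove that for weak fluctuations the slow
rhythm is a resonance. For instantaneous synapses, fixed total coupling $g$
and $K\to\infty$, the number of spikes per neuron per period of any periodic
rhythm, if it stays bounded, can accumulate only at $1/2,1,3/2,\dots$ A rhythm
with limit $1/2$ exists for every $g>g_c=26\pi/\sqrt{155}$, and also in the
balanced limit $g\propto K^{1/4}$. In that limit, still for instantaneous
synapses, no periodic rhythm with frequency at least of order $K^{1/4}$ has a
bounded mean firing rate. Finally, for large $K$, synaptic times of order
$1/K$ below an explicit bound, and $g$ in an interval above $g_c$, the
half-integer rhythm is asymptotically stable. It then coexists with an open
set of solutions that burst forever in almost complete synchrony. At onset the
ratio of the two frequencies tends to $2\sqrt{5/31}\simeq0.80$.
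\end{abstract}

\maketitle

\section{Introduction}

Networks of inhibitory neurons generate gamma oscillations in two ways. Either
nearly every cell fires on every cycle, or the cells skip cycles and the
rhythm belongs to the population alone \cite{buzsaki,hakim}. In the
hippocampus gamma activity is also divided into a slow and a fast band, and it
has been asked whether one set of interneurons can produce both \cite{colgin}.

Bi, Segneri, di Volo and Torcini \cite{bi} found such a coexistence in
simulations of a sparse network of quadratic integrate-and-fire (QIF) neurons
with balanced scaling \cite{vvs}. Their fast rhythm corresponds to a limit
cycle of a noiseless mean-field (MF) model of the type introduced in
\cite{mpr}. Their slow rhythm corresponds to no cycle of that model. Following
\cite{divolo18}, they attributed it to the excitation of a stable focus by
endogenous fluctuations, and argued that it survives, with essentially
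unchanged amplitude, as the in-degree $K$ grows. This leaves three questions.
Is the slow rhythm an attractor of the infinite population, coexisting with
the fast one? What selects it? Does it remain balanced, that is, does it keep
a bounded firing rate as $K\to\infty$?

Later work put the fluctuations into the MF description. Noise-induced
oscillations were obtained from cumulant truncations, weakly nonlinear
expansions and numerical solutions \cite{ratas,pseudo,divolo22,shot}, and
growing deviations from balance were noticed at large $K$ \cite{divolo22}.
Cluster instabilities of weakly noisy inhibitory networks were analysed
earlier in \cite{hansel}. Two numerical observations come closest to our
results. With external noise, Feld, Hartmann and Torcini \cite{feld} saw
roughly half of the QIF neurons fire in each burst. With endogenous noise, the
collective frequency was at least twice the firing rate in all simulations of
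\cite{shot}. Rigorous results on oscillations exist for other MF spiking
models, for instance near a Hopf point \cite{cormier} or for long delays
\cite{salort}, but they do not address these questions.

Here we answer the three questions, in asymptotic regimes, for the
self-consistent Fokker--Planck equation of the homogeneous network. For weak
noise, bounded coupling and instantaneous synapses, the number of spikes per
neuron per period can have only positive multiples of $1/2$ as finite limits
(Theorem~\ref{t1}). A periodic rhythm that keeps skipping a positive fraction
of cycles must therefore skip exactly half of them, whatever its amplitude.
This rhythm exists above an explicit threshold and up to the balanced limit
(Theorem~\ref{t2}). In that limit every periodic rhythm with the $K^{1/4}$
frequency scaling of \cite{divolo18} has a diverging firing rate
(Theorem~\ref{t3}). Near the threshold and for short synaptic times, the slow
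rhythm is stable and coexists with fast synchronous bursting
(Theorem~\ref{t4}).

Two classical ideas enter the proofs. The first is that identical QIF neurons
move by M\"obius maps \cite{ws,mms}. The second is that weakly random M\"obius
maps have anomalous invariant densities at rational rotation numbers, as
discovered for the Anderson model \cite{kw,dg}. The slow rhythm turns out to
be the analogue of the band-center anomaly, with the feedback tuning the
population to the band center. The reason for this tuning is a sign law
(Lemma~\ref{l3}).

Section~\ref{s2} introduces the model and the tools, and Sec.~\ref{s3} treats
the asynchronous state. Selection, existence and the balanced limit are the
subject of Sec.~\ref{s4}, and coexistence that of Sec.~\ref{s5}.
Section~\ref{s6} discusses the results and their limits. Three appendices
complete the proofs.

\section{Methods}\label{s2}

\subsection{The model}

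In \cite{bi} the potentials obey $\tau_m\dot v_i=v_i^2+I-\tau_mJy_i$, with
$I=I_0\sqrt K$ and $J=J_0/\sqrt K$. Each presynaptic spike adds
$e^{-t/\tau_d}/\tau_d$ to $y_i$. We take all in-degrees equal to $K$, measure
$v$ in units of $\sqrt I$ and $t$ in units of $\tau_m/\sqrt I$, and set
\[
g=\frac{J_0K^{1/4}}{\sqrt{I_0}},\qquad \ep=\frac{g^2}{2K},\qquad
\tau=\frac{\tau_d\sqrt I}{\tau_m}.
\]
Treating the input as Poissonian and its fluctuating part as white noise gives
\begin{equation}\label{fp}
\partial_tp+\partial_v[(v^2+1-gY)p]=\ep Y\partial_v^2p,\qquad
\tau\dot Y=R-Y,\qquad R=\lim_{|v|\to\infty}v^2p .
\end{equation}
Here $p$ is a smooth probability density on the circle
$\mathbb R\cup\{\infty\}$, $R$ is the firing rate and $Y>0$ is the synaptic
field. For $\tau=0$ this is the equation of \cite{divolo22}. For $\ep=0$ its
Lorentzian solutions obey the MF model of \cite{bi} without heterogeneity.
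All our theorems concern Eq.~\eqref{fp}.

In the phase $x$ defined by $v=-\cot x$, a neuron follows the It\^o equation
\begin{equation}\label{sde}
dx=[1-Y\sin^2x\,(g-\ep\sin2x)]\,dt+\sqrt{2\ep Y}\sin^2x\,d\mathcal W ,
\end{equation}
and it fires when $x$ crosses $\pi\Z$, which can happen only upwards.
We consider two limits $K\to\infty$. At \emph{fixed coupling}, $g$ is constant
and $\ep\to0$. In the \emph{balanced limit}, $I_0$ and $J_0$ are constant, so
$g\to\infty$ with $\ep g^2$ constant.

\subsection{Indicators}

A \emph{rhythm} is a solution of \eqref{fp} of period $T$, not necessarily
minimal, with $Y$ nonconstant. Our main indicator is the number of spikes per
neuron per period,
\[
\rho=\int_0^TR\,dt=\int_0^TY\,dt .
\]
We write $\rho_0$ for the same number for a noiseless neuron driven by $Y$.
It is the rotation number of the M\"obius map given by the noiseless flow over
one period.

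Brackets $\av\cdot$ denote period averages, $u_n$ denotes a Fourier
coefficient on the circle, and $\|\cdot\|_k$ is the norm of the Sobolev space
$H^k$. Only finitely many $k$ are needed. The letters $c,C$ denote positive
constants that are uniform in the limit considered, and $A\asymp B$ means
$c\le A/B\le C$. We pass to subsequences without comment.

\subsection{The moving frame}

Let $z=V+iw$, with $w>0$, solve $\dot z=z^2+1-gY$. Put
$v=V-w\cot(\theta/2)$ and $ds=2w\,dt$. The density $f(\theta,s)$ of $\theta$,
normalized to mean one, satisfies
\begin{equation}\label{f}
f_s+f_\theta=BX^2f,\qquad Xf=\partial_\theta(mf),\qquad m=1-\cos\theta,\qquad
B=\frac{\ep Y}{2w^3}.
\end{equation}
The Lorentzian distribution corresponds to $f\equiv1$. With $F(s)=f(0,s)$ we
have $R=wF/\pi$, $V=w'$ and
\begin{equation}\label{w}
2ww''-w'^2+w^2=1-gY,\qquad \pi(Y+2\tau wY')=wF .
\end{equation}
Since $X^2f=\frac32\theta^2F+O(\theta^3)$, we have $F'=-f_\theta(0,s)$ and
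$F''=f_{\theta\theta}(0,s)$. We shall also use $X^21=\cos\theta-\cos2\theta$
and
\begin{equation}\label{X}
(X^2u)_n=-\tfrac32n^2u_n+\sum_\pm\big[n(n\pm\tfrac12)u_{n\pm1}
-\tfrac14n(n\pm1)u_{n\pm2}\big].
\end{equation}

If $Y$ is periodic and $\rho_0\notin\Z$, the return map is elliptic. Its fixed
point in the upper half-plane gives a periodic frame, of period
$P=2\pi\rho_0$ in $s$. Differentiating \eqref{w} gives
\begin{equation}\label{w3}
w'''+w'=-gY'/(2w).
\end{equation}
Hence $\oint Yw'/w^2=\oint Y'/w=0$, and every rhythm with a periodic frame
obeys the exact identity
\begin{equation}\label{id}
\oint F\,\frac{w'}{w}\,ds=2\pi\tau\oint Y'\,\frac{w'}{w}\,ds .
\end{equation}

\subsection{Response to weak noise}

In a periodic frame we write $B=\eta b$ with $\av b=1$, and
$\cL=\partial_s+\partial_\theta-\eta bX^2$. The next two lemmas are proved in
Appendix~\ref{aA}. They are uniform over integrable $b\ge0$.

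\begin{lemma}\label{l1}
(a) If $u$ solves \eqref{f} on $[0,S]$ and $\int_0^SB$ is bounded, then
\[
\|u(S)\|_k^2+c\mu_*\|u(S)\|_{k+1}^2\le e^{C\int B}\|u(0)\|_k^2,\qquad
\mu_*=\min_\theta\int_0^SB(s)\,m(\theta+s)^2ds .
\]
(b) Let $P$ lie in a compact subset of $(0,\infty)\setminus2\pi\Z$, let
$k\ge3$ and let $\eta$ be small. Solutions with zero $\theta$-mean decay as
$Ce^{-2c\eta s}$ in $H^k$. Hence, for $\mathrm{Re}\,\lambda\ge-c\eta$ and
periodic $q$ of zero $\theta$-mean, $(\lambda+\cL)u=q$ has a unique periodic
solution of zero $\theta$-mean, and
$\sup_s\|u\|_k\le C\eta^{-1}\av{\|q\|_k}$.
\end{lemma}

\begin{lemma}\label{l2}
Let $\eta\to0$, $P\to P_0\notin2\pi\Z$ and
$(P-P_0)/(\eta P_0)\to\delta\in[-\infty,\infty]$. Let $\cL u=\eta q$, where
$u,q$ are periodic and $\|u\|_k$ and $\av{\|q\|_k}$ are bounded. Along a
subsequence, $u\to h(\theta-s)$ with $h=\Pi h$, where $\Pi$ projects on the
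modes with $e^{inP_0}=1$. If $\delta$ is infinite, $h$ is constant. Otherwise
\begin{equation}\label{avg}
\delta h'=(\alpha h'+\tfrac12\alpha'h)'+\lim\Pi\av{q(\theta+s,s)},\qquad
\alpha=\begin{cases}\frac32,&P_0\notin\pi\Z,\\[2pt]
\frac32+\frac12\lim\av{b\cos2(\theta+s)},&P_0\in\pi\Z .\end{cases}
\end{equation}
Moreover, the periodic density $f$ is bounded in $H^k$, with $F\ge c$ and
$\|F\|_{C^2}\le C$.
\end{lemma}

For finite $\delta$, rescale $s$ to a fixed period. Differentiating
$\cL f=0$ with respect to $b$, $\log\eta$ or $\delta$ then produces only
sources proportional to $\eta$. By Lemma~\ref{l1}(b), the derivatives of $f$
with respect to these parameters are uniformly bounded. By interpolation, they
converge together with $f$.

If $P_0\notin\pi\Z$, let $f^1[b]$ be the periodic solution of
$f^1_s+f^1_\theta=bX^21$ with modes $\pm1,\pm2$. Then
\begin{equation}\label{exp}
f=1+\eta f^1[b]+\eta u,\qquad \cL u=\eta\,q[b],\qquad q[b]=bX^2f^1[b],
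\end{equation}
and $f^1[b](0,s)=\cG b'$, where
$\cG=(\partial_s^2+1)^{-1}-(\partial_s^2+4)^{-1}$. By the lemmas, $u$ is
bounded and tends to $h(\theta-s)$. Here
$h_n=\av{e^{ins}q_n}/(\frac32n^2+in\delta)$ if $|n|\in\{3,4\}$ and
$e^{inP_0}=1$, and $h_n=0$ otherwise. The first-order correction to $F$ is
therefore
\[
\Phi[b](s)=(\cG b')(s)+h(-s).
\]
A bar will mark the stationary solution, for which $b\equiv1$. It has
$\bar u=O(\eta)$, because $\bar u_\theta=\eta X^2(\bar u+f^1[1])$.

\section{Linear stability of the asynchronous state}\label{s3}

A relative modulation $e^{\lambda s}$ of $B$ produces a relative modulation
$Z(\lambda)e^{\lambda s}$ of $F$, where $Z=u(0)/\bar F$ and
$(\lambda+\partial_\theta-\eta X^2)u=\eta X^2\bar f$. Uniformly for
$\mathrm{Re}\,\lambda\ge-c\eta$, with $c$ small,
\begin{equation}\label{Z1}
Z=\frac\eta2\sum_\pm\Big[\frac1{\lambda\pm i+3\eta/2}
-\frac1{\lambda\pm2i+6\eta}\Big]+O(\eta).
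\end{equation}
To see this, replace $\bar f$ by $1$ and keep only the diagonal of \eqref{X}
on the left. The solution gives the displayed terms, and at most one of its
four modes is larger than $O(\eta)$. That mode leaves a residual $O(\eta)$ in
other modes $n$, for which $|\lambda+in|\ge1/2$. An $O(\eta)$ correction
removes this residual. What remains is $O(\eta^2)$, and Lemma~\ref{l1}(b)
applies.

On compact subsets of this half-plane that stay away from
$\pm i,\pm2i,\pm3i$, two steps of regular perturbation theory leave a residual
$O(\eta^3)$. Hence
\begin{equation}\label{Z2}
Z=\frac{3\eta\lambda}{(\lambda^2+1)(\lambda^2+4)}+O(\eta^2).
\end{equation}
No small divisor appears at $\lambda=-4i$, because the second-order source in
mode $4$ is proportional to $(\lambda+2i)^{-1}+(2i)^{-1}$, which vanishes
there. The point $4i$ is symmetric.

An asynchronous state has $w^2=1-gY$ and $\pi Y=w\bar F$. Here
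$\bar F=1+O(\eta)$ and $\eta\,\partial_\eta\bar F=\bar FZ(0)=O(\eta)$. So for
bounded $g$ and small $\ep$ there is exactly one such state with $w\asymp1$.
In terms of $\beta=gY/w^2$, it has $w\simeq(1+\beta)^{-1/2}$ and
$g\simeq\pi\beta/\sqrt{1+\beta}$. Linearizing \eqref{f} and \eqref{w} gives
the characteristic function
\begin{equation}\label{D}
D(\lambda)=2(\lambda^2+1)(1+2w\tau\lambda-Z)+\beta(1-3Z).
\end{equation}
Its zeros $\pm i$ describe changes of frame. The characteristic function of
\eqref{fp} itself is $D/[2(\lambda^2+1)]$. As $\eta,\tau\to0$, Eq.~\eqref{Z1}
yields
\begin{equation}\label{Dlim}
D(i+\eta\zeta)\to\frac{2\beta\zeta}{2\zeta+3},\qquad
D(2i+\eta\zeta)\to\beta-6+\frac{3\beta-6}{2\zeta+12},
\end{equation}
together with the derivatives, as explained after Lemma~\ref{l2}. The second
limit has the simple zero $\zeta=(15\beta-78)/(12-2\beta)$. It crosses the
imaginary axis transversally, from left to right, at
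\begin{equation}\label{gc}
\beta_c=\frac{26}5,\qquad w_c=\sqrt{\frac5{31}},\qquad
g_c=\frac{26\pi}{\sqrt{155}}\simeq6.56 .
\end{equation}
The mode that becomes unstable has $\lambda\simeq2i$, which is twice the firing
frequency. It is distinct from the mode $\lambda\simeq i\sqrt{1+\beta/2}$ of
the noiseless MF model.

\section{Collective dynamics}\label{s4}

\subsection{Selection of the rhythm}

\begin{theorem}\label{t1}
Consider a sequence of rhythms with $\ep\to0$ along which $g>0$, $\tau/\ep$
and $\rho$ stay bounded. Then $\liminf\rho\ge1/2$. If moreover
$\tau/\ep\to0$, every limit point of $\rho$ belongs to $\{1/2,1,3/2,\dots\}$.
\end{theorem}

The proof rests on the following sign law.

\begin{lemma}\label{l3}
Let $0<\ell<\pi$, and let $P_0\notin\pi\Z$ be a multiple of $2\ell$. Let
$b>0$ be $C^1$, even, $2\ell$-periodic, of mean one, nonconstant and
nonincreasing on $(0,\ell)$. Then $\cG b'$ has the strict sign of $-\cos\ell$
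on $(0,\ell)$. For every $\delta$, the odd part of $\Phi[b]$ has the same sign
there, and modulus at least $\frac19|\cG b'|$.
\end{lemma}

\begin{proof}
On odd functions, $(-\partial_s^2-n^2)^{-1}$ is the Dirichlet Green operator
on $(0,\ell)$. Its kernel is $\sin ns_1\sin ns_2/(n\sin n\ell)$, where
$s_1=\min(s,y)$ and $s_2=\ell-\max(s,y)$. Thus $\cG$ has the kernel
\begin{equation}\label{G}
\cG(s,y)=\frac{\sin s_1\sin s_2}{\sin\ell}\;
\frac{\cos s_1\cos s_2-\cos\ell}{\cos\ell}.
\end{equation}
Since $s_1+s_2\le\ell<\pi$, we have
$\cos s_1\cos s_2>\cos(s_1+s_2)\ge\cos\ell$. So the kernel has the sign of
$\cos\ell$, which proves the first claim. Appendix~\ref{aB} shows that $h=0$
unless $\ell$ is $\pi/3$ or $2\pi/3$, and treats these two values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
If $\rho\to0$, replace $T$ by a multiple so that $\rho\to1/5$. We may thus
assume that $2\pi\rho\to P_0\notin\pi\Z$, with $P_0<\pi$ or $\tau/\ep\to0$,
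and we seek a contradiction.

\emph{Step 1: compactness.} The mean advance of $x$ in one period is
$\pi\rho$, and $\int_0^TY=\rho$. So \eqref{sde} gives $T\asymp1$. Since
$\int_0^TgY$ is bounded and $\ep\int_0^TY\to0$, Gronwall's inequality shows
that noisy and noiseless trajectories differ by $o(1)$ in mean over any fixed
number of periods, uniformly in the starting point. Hence $\rho_0-\rho\to0$.

The matrices of the noiseless flow over $[0,T]$ are bounded, and the return
maps converge to an elliptic map. The periodic frame therefore stays in a
compact subset of the upper half-plane, and $\eta\asymp\ep$. By
Lemma~\ref{l2}, $R$ is bounded below and bounded in $C^1$. So is its
exponential average $Y$. This step uses only $P_0\notin2\pi\Z$, and it applies
to constant solutions too.

\emph{Step 2: expansion relative to the amplitude.} Let
$d=\max|Y'|>0$, which may tend to zero. By \eqref{w3},
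$\|w'\|_{C^2}\le Cgd$. Hence $\hat b=(b-1)/d$ is bounded in $C^1$.
Subtracting the stationary version of \eqref{exp} gives
\[
\cL\,\frac{u-\bar u}{d}
=\eta\Big[\frac{q[1+d\hat b]-q[1]}{d}+\hat bX^2\bar u\Big].
\]
The bracket is bounded, and its last term is $O(\eta)$. Lemmas~\ref{l1} and
\ref{l2} give $F'=O(\eta d)$ and
\[
\frac{F-\bar F}{\eta d}\to\hat\Phi=\frac{\Phi[1+d\hat b]}{d}.
\]
On the right, $d$ and $\hat b$ stand for their limits. If the limit of $d$ is
zero, the quotient is understood as a derivative.

It follows that $\pi\dot R/d=\dot w/d+o(1)$. The functions $\dot w/d$ are
equicontinuous and $\tau\to0$, so $\pi Y'/d$ and $w'/d$ have a common uniform
limit $\chi$. It satisfies $\max|\chi|=\pi$ and, with $w$, $b$, $g$ now
denoting limits,
\[
\chi''+\Big(1+\frac g{2\pi w}\Big)\chi=0,\qquad \hat b'=-2b\chi/w .
\]

\emph{Step 3: the sign.} If $d\to0$, then $w$ is constant and $\chi$ is a
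sinusoid. Otherwise $w$ is a nonconstant periodic solution of the reversible
autonomous equation $2ww''-w'^2+w^2+gw/\pi=1$. In both cases, after a shift of
$s$, the function $w$ is even and $\chi$ is odd and positive on $(0,\ell)$.
Here $2\ell$ is the minimal period of $\chi$, and it divides $P_0$. Sturm
comparison gives $\ell\le\pi$, and $P_0\notin\pi\Z$ excludes $\ell=\pi/2$ and
$\ell=\pi$.

Dividing \eqref{id} by $\eta d^2$ gives
\[
\oint\hat\Phi\,\frac\chi w\,ds=2\lim\frac\tau\eta\oint\frac{\chi^2}w\,ds .
\]
By Lemma~\ref{l3}, whose quantitative form survives the limit $d\to0$, the
left side is nonzero and has the sign of $-\cos\ell$. This is impossible if
$\tau/\ep\to0$. It is also impossible if $P_0<\pi$, because then
$\ell<\pi/2$.
\end{proof}

\subsection{Existence of the half-integer rhythm}

\begin{theorem}\label{t2}
Let $\tau=0$, and consider a sequence of parameters with $\liminf g>g_c$ and
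$\ep g\log g\to0$. From some index on, Eq.~\eqref{fp} has rhythms, and they
can be chosen so that $\rho\to1/2$. If $g\to\infty$, they can be chosen so
that also $T\to\pi$.
\end{theorem}

The hypothesis covers every fixed coupling $g>g_c$, and the balanced limit for
all $I_0,J_0>0$. We use the global Hopf theorem in the following form
\cite{ay,af,ize}. Let $\mathcal N(\nu,y)$ be a compact $C^1$ map from an open
set $\Omega\subset\mathbb R^2\times C(S^1)$ to $C(S^1)$, equivariant under
translations, with $\mathcal N(\nu,0)=0$. Suppose that
$1-\partial_y\mathcal N(\nu,0)$ is invertible in $\Omega$ except at one point
$\nu_0$, where only its first-harmonic multiplier vanishes, with winding
number $\pm1$. Then a connected set of nonzero fixed points bifurcates from
$(\nu_0,0)$ and is contained in no compact subset of $\Omega$.

\begin{proof}
By passing to subsequences, it suffices to treat $g\to\infty$, which is done
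in Appendix~\ref{aC}, and $\sup g<G$ for a constant $G$. In the second case
fix a small $r>0$ and set
\[
\Omega=\{(g,T,Y):\ 0<g<G,\ \ M^{-1}<T,Y<M,\ \ |\rho_0-\tfrac12|<r\},
\]
where $Y$ is a continuous periodic function of $t/T$. Let $\mathcal N$ send
$Y$ to the periodic rate $R$ that it produces, both measured from the
asynchronous value. For small $\ep$ this map is $C^1$ and compact, by
Lemmas~\ref{l1} and \ref{l2}. Step~1 above bounds $T$ and $Y$ at fixed points
from above and below, independently of $M$. We take $M$ beyond these bounds.
The only constant fixed point is the asynchronous state.

The multiplier of harmonic $k$ is $D(\lambda)/[2(\lambda^2+1)]$ at
$\lambda=i\omega$, where $\omega=k/\rho_0$. It is nonzero for $k=0$ and for
large $\omega$. Elsewhere it can vanish only if $Z$ is real, which \eqref{Z2}
excludes for $k\ge2$. For $k=1$, Eq.~\eqref{Z1} gives
\[
\mathrm{Im}\,Z=\frac\eta2\,\frac{\omega-2}{(\omega-2)^2+36\eta^2}+O(\eta).
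\]
For small $r$ this forces $\omega-2=O(\eta^2)$. By \eqref{Dlim} there is then
exactly one singular point. It is a regular zero, located at $g=g_c+o(1)$.

The bifurcating set must therefore approach $\partial\Omega$. By
Theorem~\ref{t1}, $\rho$ and $\rho_0$ are uniformly close to $1/2$ on it. So
it approaches $g=0$ or $g=G$, and it remains to exclude rhythms with
$\ep\to0$, $g\to0$ and $\rho\to1/2$.

For such rhythms $w\to1$ and $w'=o(d)$, where $d=\max|Y'|$. The function
$(f-\bar f)/d$ solves $\cL u=\eta\hat bX^2\bar f$, so it tends to some
$h(\theta-s)$. Because $\pi Y=wF$ and $b\propto F/w^2$, the function $h$ is
nonconstant and $\hat b\to h(-s)$. Let $\hat\alpha$ be one quarter of the
projection of $h$ on the modes $\pm2$. Equation~\eqref{avg} becomes
\[
\delta h'=\big[\alpha h'+\tfrac12\hat\alpha'(1+dh)\big]',\qquad 1+dh>0 .
\]
Multiply by $d^{-1}\log(1+dh)$, or by $h$ if the limit of $d$ is zero, and
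integrate. This gives $\int\alpha h'^2/(1+dh)+2\int\hat\alpha'^2=0$, a
contradiction.
\end{proof}

\subsection{The balanced limit}

In physical units the mean firing rate is $(I_0/J_0\tau_m)\,g\rho/T$, and the
collective frequency is $\sqrt{I_0}K^{1/4}/(\tau_mT)$. The rhythms of
Theorem~\ref{t2} have rates of order $K^{1/4}$, so they are not balanced.
Neither is any other rhythm on this time scale.

\begin{theorem}\label{t3}
Fix $I_0,J_0>0$ and let $\tau=0$. Along every sequence of rhythms with
$K\to\infty$ and $T$ bounded, the mean firing rate diverges:
$g\rho/T\to\infty$.
\end{theorem}

\begin{proof}
Suppose not. Taking a multiple of the period, we may assume $1\le T\le C$ and
$g\rho\le C$. The comparison in Step~1 gives $\rho_0\to0$. Hence
$g\rho\ge c$, since $g\rho\to0$ would give $\rho_0-T/\pi\to0$.

\emph{A modified frame.} Noiseless neurons have the form $v=-\dot\psi/\psi$,
where $\ddot\psi+(1-gY)\psi=0$. Let $A(t)$ be the value at time $t+T$ of the
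solution with $\psi(t)=0$ and $\dot\psi(t)=1$. Then $A\asymp1$, because a
limit value $A\le0$ would mean a second spike within one period, and so a
rotation number at least one. The function $A$ is periodic and is a quadratic
form in the solutions $\psi$. Therefore $2A\ddot A-\dot A^2+4(1-gY)A^2$ is
constant.

It follows that $w=1/(gA)$ and $V=\dot w/(2w)$ satisfy
$\dot V=V^2+1-gY-Uw^2$ with a constant $U$. In this frame \eqref{f} holds with
$\partial_\theta$ replaced by $\mathcal T=\partial_\theta+\frac12(U-1)X$.
Equation~\eqref{w} holds with $w^2$ replaced by $Uw^2$, and \eqref{id} is
unchanged. Now $P\asymp1/g$ and $\eta\asymp\ep g^2\asymp1$. The mean angular
velocity is $\av F=2\pi\rho/P\asymp1$.

The constant $U$ is bounded. Indeed, in the angle defined with $|U|^{1/2}w$ in
place of $w$, the noise intensity is $B/|U|$. If $U>0$, this gives
$\av F=\sqrt U+O(1/U)$. If $U<0$, the drift is negative on a fixed arc. It\^o's
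formula, applied to a smooth function of degree one that increases on this arc
and is constant elsewhere, then gives $\av F\le C/|U|$.

\emph{The response.} Lemma~\ref{l1}(a), applied in the frame of the noiseless
flow, shows that the propagators over intervals of $s$ of fixed length gain
derivatives uniformly. For $b\equiv1$ they are compact. They also strictly
decrease the norm $|\cdot|$ of Appendix~\ref{aA} on functions of zero mean, so
their spectral radius there is below one.

Put $d=\av{|b-1|}$, which is positive for a rhythm, and
$b_1(s)=\int_0^s(b-1)=O(Pd)$. If $u$ solves the equation with $b\equiv1$, then
$u+\eta b_1X^2u$ solves the true equation up to $O(Pd)(1+b)\|u\|_{k+4}$ in
$H^k$. Together with the smoothing, this shows that the two propagators differ
by $O(P)$ in norm. The true one therefore also decays exponentially,
uniformly in $K$. Taking $u=\bar f$ then gives $\|f-\bar f\|_k\le CPd$.

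Since $X^2f=\frac32\theta^2F+O(\theta^3)$, we have
$F'''=-(\mathcal T^3f)(0)+3\eta bF$. Subtracting the stationary identity gives
\begin{equation}\label{F3}
F'''=3\eta F\,(b-1)+O(Pd),\qquad F=\bar F+O(Pd),\qquad \bar F\asymp1 .
\end{equation}

\emph{The sign.} Use the variable $y=s/P$ and put $W=gw\asymp1$. By
\eqref{F3}, $F_y=O(P^3d)$. Since $b\propto F/W^2$, we get
$\av{|W-\av W|}\asymp d$. The analogue of \eqref{w3} is
\[
W_{yyy}+UP^2W_y=-\frac{(gP)^2}{2\pi W}(WF)_y .
\]
By interpolation, $W_y/d$ is bounded in $C^2$ and has a nonzero limit $\chi$.
As in Step~3, after a shift the limit of $W$ is even, and $\chi$ is odd and
positive on a half-period. By \eqref{F3}, the limit of $(F-\av F)/(P^3d)$ is a
positive multiple of $(-\partial_y^2)^{-2}(-b\chi/W)$. This function is odd,
and it is negative on that half-period by the maximum principle. That
contradicts $\oint FW_y/W=0$.
\end{proof}

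\section{Coexistence of slow and fast gamma oscillations}\label{s5}

For $\tau>0$ we take the state $(p,Y)$ in $H^{20}\times(0,\infty)$.
Appendix~\ref{aA} shows that \eqref{fp} defines a continuous semiflow there,
whose time-$t$ maps are $C^8$ for $t>0$ and have compact derivatives.

\begin{theorem}\label{t4}
Fix $0<\sigma<\frac{39\pi}2\sqrt{31/5}\simeq152.5$. There is $g_1>g_c$ such
that the following holds for each $g\in(g_c,g_1)$, all large $K$ and
$\tau=\sigma/K$.

(i) There is an orbitally asymptotically stable rhythm. As $K\to\infty$, it
has $\rho\to1/2$ and its period converges. The limiting period tends to
$\frac\pi2\sqrt{31/5}$ as $g\downarrow g_c$.

(ii) From a nonempty open set of initial states, the population bursts forever
at intervals $\pi+O(\tau^2)$. In each burst a fraction at least $1-2\tau^5$ of
the neurons fires within a time $O(\tau^{5/4})$.
\end{theorem}

\subsection{The slow rhythm}

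\emph{The branch.} We vary $g$ at fixed $\ep$ and $\tau$, with estimates that
are uniform for $\tau/\ep\le2\sigma/g_c^2$. Write $P=\pi(1+\ep\delta)$, which
changes the $\delta$ of Lemma~\ref{l2} by a positive factor, and rescale $s$
to period $\pi$. For $(w,Y)\in H^3\times H^1$, the periodic problem consists
of the first equation of \eqref{w} and
$\pi Y=(1+2\tau w\partial_s)^{-1}(wF)$. This inverse and its derivatives in
$w$ are bounded uniformly in $\tau$, because
$\tau\partial_s(1+2\tau w\partial_s)^{-1}$ is. By the remark after
Lemma~\ref{l2}, the problem converges with its derivatives as $\ep\to0$.

By Sec.~\ref{s3}, only the first harmonic of the linearization is singular at
$(g,\delta)=(g_c,0)$, and its zero is regular in $(g,\delta)$.
Lyapunov--Schmidt reduction and translation invariance give one complex
equation $a\,\mathcal B_\ep(a^2,g,\delta)=0$ for the amplitude $a$, with
$\partial_{(g,\delta)}\mathcal B_\ep$ invertible. We obtain a unique branch
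$g=g_\ep(a^2)$ on an interval $0\le a\le a_0$ independent of $\ep$, and
$g_\ep\to g_0$ in $C^1$.

The limit problem is invariant under $(s,\delta)\to(-s,-\delta)$. By
uniqueness, its branch is even in $s$ and has $\delta=0$. Put $y=2s$,
$W=w/\av w$ and $\beta=g/(\pi\av w)$. Solving \eqref{avg} gives
\begin{equation}\label{lim}
8WW_{yy}-4W_y^2+W^2+\beta WF=\av w^{-2},\qquad
F\propto(1+\kappa\cos y)^{-1/2},\qquad
3\kappa=\frac{\av{FW^{-2}\cos y}}{\av{FW^{-2}}},
\end{equation}
with $\av F=1$. This $F$ has the form of the band-center density of \cite{dg}.

If $F_1$ is its first cosine coefficient, the second is
$\frac34F_1^2+O(F_1^4)$, and $\kappa=-2F_1+\frac94F_1^3+O(F_1^5)$. The linear
part of the condition on $\kappa$ then allows us to write
\[
W=1+13a\cos y+a_2a^2\cos2y+\dots,\qquad
F=1+(2a+a_3a^3)\cos y+3a^2\cos2y+\dots
\]
The second harmonic of the differential equation gives $a_2=-1703/248$. The
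cubic part of the condition on $\kappa$ gives $13a_3=1035/2-37a_2$. The first
harmonic and the mean give, up to $O(a^4)$,
\[
\beta=\frac{26}5\Big[1+\Big(\frac{9a_2}2-\frac{a_3+a_2+39/2}{15}\Big)a^2\Big],
\qquad \av w^{-2}=1-\frac{1859}2a^2+\beta(1+13a^2).
\]
Hence $g_0=\pi\beta\av w=g_c[1+a_4a^2+O(a^4)]$, with $48<a_4<49$. After
reducing $a_0$, we have $g_\ep'>0$ along the whole branch. The values of
$\rho$ and of $T=\int ds/(2w)$ stated in (i) follow. It remains to prove
stability for $0<a\le a_0$, with $a_0$ independent of $\ep$. We then take
$g_1=g_0(a_0^2)$.

\emph{Location of the Floquet exponents.} Linearize \eqref{f} and \eqref{w},
and mark perturbations with a tilde. The multipliers are those of \eqref{fp},
together with the two frame multipliers $e^{\pm iP}$. For exponents with
$\mathrm{Re}\,\lambda\ge-c\eta$, Lemma~\ref{l1}(b) eliminates $\tilde f$. This
leaves an analytic Fredholm family $\mathsf D_a(\lambda)$ acting on periodic
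pairs $(\tilde w,\tilde Y)$, with $\lambda$ taken modulo $2i$.

For $\mathrm{Re}\,\lambda\ge1$ the response $\tilde F$ is $O(\eta)$, so
$\tilde Y=O(\tilde w)$. The second-order equation for $\tilde w$ then bounds
$\mathrm{Re}\,\lambda$ uniformly. For bounded $\lambda$, the derivative bounds
above give $\mathsf D_a-\mathsf D_0=O(a)$ uniformly in $\ep$.

The family $\mathsf D_0$ is block diagonal in the harmonics, and it is
singular where $D(\lambda+2ik)$ vanishes for some $k\in\Z$. Put
$\omega=\sqrt{1+\beta_c/2}=\sqrt{18/5}$ and fix a small $r>0$. By \eqref{Z1}
and \eqref{D}, $\mathsf D_0$ is uniformly invertible for
$\mathrm{Re}\,\lambda\ge0$ outside the discs
\[
|\lambda|<r\eta,\qquad|\lambda-i|<r\eta,\qquad|\lambda\mp i\omega|<r,
\]
and on the boundaries of the first two. For small $a_0$ the same is true of
$\mathsf D_a$. The number of exponents inside a circle on which
$\|\mathsf D_0^{-1}(\mathsf D_a-\mathsf D_0)\|<1$ does not depend on $a$
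\cite{gs}. By \eqref{Dlim}, each of the first two discs thus contains exactly
two exponents. Those near $i$ are the frame exponents.

\emph{The discs around $\pm i\omega$.} Suppose they contain exponents with
$\mathrm{Re}\,\lambda\ge0$ along a sequence $(\ep,a)\to0$. On these discs
$\lambda+\partial_s+\partial_\theta$ has a bounded inverse on $\pi$-periodic
functions. The argument for \eqref{Z2} shows that $\tilde F$ is given by the
stationary first-order response, up to $o(\eta)$.

Put $\psi=\sqrt w$, so that $4\psi''+\psi=(1-gY)\psi^{-3}$. Substitute
$\pi Y=wF-2\pi\tau wY'$ and linearize. The normalized Floquet solution
$\tilde\psi$ tends to $e^{\pm i\omega s}$. Since
$Z(\pm i\omega)\simeq-\frac{75}{26}\eta(\pm i\omega)$, it satisfies
\[
\tilde\psi''+Q(s)\tilde\psi
=\beta_c\Big(w_c\tau-\frac{75}{26}\eta\Big)\tilde\psi'+o(\eta),
\qquad Q\ \text{real}.
\]
We have $\eta\simeq\ep/(2\pi w_c^2)$ and $\tau\le2\sigma\ep/g_c^2$. The
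coefficient on the right is therefore at most $-c\eta$, precisely because
$\sigma<39\pi/(2w_c)$. So the modulus of the Wronskian
$\mathrm{Im}(\tilde\psi^*\tilde\psi')$ strictly decreases over a period. This
contradicts $\mathrm{Re}\,\lambda\ge0$.

\emph{The disc around $0$.} It contains the trivial exponent and one other,
$\lambda_*(a)$, which is real and continuous in $a$. At $a=0$ we have shown
that one simple pair of eigenvalues crosses the imaginary axis and that the
rest of the spectrum is stable. Under these conditions, the Hopf theorem for
semiflows with smooth time-$t$ maps \cite{mm} states that a branch opening
quadratically towards the unstable side has $\lambda_*<0$ for small $a>0$.
This applies at each fixed $\ep$.

The exponent $\lambda_*$ cannot vanish for $0<a\le a_0$. If it did, the
linearized periodic problem at fixed $g$, with free period, would have a
solution independent of the time translation. By the reduction above, this
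solution would be the tangent to the branch, up to a translation. That is
impossible, since $g_\ep'>0$.

Hence the multiplier $1$ is simple and all other multipliers of \eqref{fp} lie
inside the unit circle. The orbit is a normally attracting curve of fixed
points of the smooth time-$T$ map, so it is orbitally asymptotically stable
\cite{henry}. This proves (i).

\subsection{The fast rhythm}

Here $\ep\asymp\tau$. The drift in \eqref{sde} is at most $1$. From any
starting point, a neuron therefore fires on average at most $1+L/\pi$ spikes
in a time $L$. It follows that $\tau Y\le C$, and that $\int Y\le C$ over
intervals of bounded length. Solutions are then global, by
Lemma~\ref{l1}(a).

Put $r=\tau^{5/4}$, and call a state \emph{good} if the following hold:
\begin{enumerate}
\item[(G1)] the mass outside the arc $|x+\pi/2|<r$ is less than $\tau^5$;
\item[(G2)] $Y<\tau^3$;
\item[(G3)] the density of $x$ has $L^2$ norm less than $\tau^{-3}$.
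\end{enumerate}
Good states form a nonempty open set. Start from one, and let $x_*$ be the
noiseless trajectory from $-\pi/2$, driven by the actual $Y$. Let $t_*$ be the
time at which $x_*$ has completed $n=\lceil\tau^{-2}\rceil$ turns. We show
that the bursts up to $t_*$ are as stated in (ii), and that the state at $t_*$
is good again. Iteration then proves (ii).

\emph{The packet.} Call a neuron a stray if it starts outside the arc, or from
the moment $|x-x_*|$ reaches $4r$. Consider first the times up to which the
probability of being a stray is at most $2\tau^5$.

Since $\tau Y\le C$, we have $\dot x_*\ge1/2$ wherever
$|\sin x_*|\le c\sqrt\tau$. So every neuron that is not a stray fires once
within $8r$ of each time $t_j$ at which $x_*=j\pi$, and at no other time. Thus
$Y$ is a sum of exponential pulses launched at times $t_j+O(r)$, with total
mass $1-O(\tau^5)$ for each $j$, plus a remainder of integral $O(\tau^4)$ per
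unit time.

Inserting this into the equation for $x_*$ gives
$x_*=j\pi+t-t_j+O(\tau^2)$ on each turn. Hence $t_{j+1}-t_j=\pi+O(\tau^2)$,
and over each turn
\begin{equation}\label{mom}
\int Y\sin2x_*\,dt=2\tau+O(r),\qquad
\int Y|\sin x_*|^l\,dt=O(\tau^l)\quad(l\le4).
\end{equation}
Until the neuron strays, $\xi=x-x_*$ obeys
\[
d\xi=-gY\sin(2x_*)\,\xi\,dt+Y\,O(r^2+|\sin x_*|^3)\,dt+d\mathcal M ,
\]
where the martingale $\mathcal M$ has quadratic variation $O(\tau^4)$ per turn.

By \eqref{mom}, the propagator of the linear part is at most
$2e^{-c\tau(t-t')}$. The drift error therefore contributes $O(\tau^{3/2})$. On
a window of length $1/\tau$ the propagator is bounded above and below, and the
quadratic variation is $O(\tau^3)$. We apply the exponential martingale
inequality to each of the $O(1/\tau)$ windows. It bounds the noise
contribution by $C\tau^{11/8}$, except with probability
$O(e^{-c\tau^{-1/4}})$. Off this event,
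\[
|\xi(t)|\le2re^{-c\tau t}+o(r).
\]
The probability of being a stray thus stays below $\frac32\tau^5$, so these
estimates extend up to $t_*$. They also give $\tau Y(t_*)=O(\tau^5)$, which
implies (G2).

\emph{Return of the strays.} The stochastic flow $\Psi$ of \eqref{sde} over
$[0,t_*]$ is the projective action of a random matrix
$\mathsf M\in SL_2(\mathbb R)$, independent of the initial phase. Along the
trajectory from $x_0=-\pi/2$,
\[
\log\Psi'(x_0)=-g\int Y\sin2x\,dt+\int\sqrt{2\ep Y}\sin2x\circ d\mathcal W .
\]
By \eqref{mom}, the drift is $-2g\tau+O(r)$ per turn and the total quadratic
variation is $O(1)$. Except with probability $o(\tau^5)$, we therefore have
$\Psi'(x_0)\le e^{-g/\tau}$ and $\Psi(x_0)=x_*(t_*)+o(r)$.

Let $\hat x$ be the unit vector at angle $x$, and let $x_-$ be the direction
most contracted by $\mathsf M$. Then $\Psi'(x_0)=|\mathsf M\hat x_0|^{-2}$ and
$|\mathsf M\hat x|\ge\|\mathsf M\|\,|\sin(x-x_-)|$. Hence
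\[
|\sin(\Psi(x)-\Psi(x_0))|
=\frac{|\sin(x-x_0)|}{|\mathsf M\hat x|\,|\mathsf M\hat x_0|}
\le\frac{\Psi'(x_0)}{|\sin(x-x_-)|}.
\]
So all initial phases outside an arc of length $e^{-g/(2\tau)}$ end within
$o(r)$ of $x_*(t_*)$, modulo $\pi$. By (G3), that arc has mass at most
$\tau^{-3}e^{-g/(4\tau)}$. This restores (G1).

\emph{The density bound.} On each turn we use the frame that starts at $z=i$.
It stays in a compact set. Over the turn $\int Y\ge1/2$, while $Y\le C/\tau$,
so $\mu_*\ge c\ep\tau^4\ge\tau^6$. Let $N_j$ be the $L^2$ norm of the density
after $j$ turns. Lemma~\ref{l1}(a) and Nash's inequality
$\|f\|_0\le C\|f\|_1^{1/3}\|f\|_{L^1}^{2/3}$ give
$N_{j+1}\le C\tau^{-1}N_j^{1/3}$. This preserves $N_j<\tau^{-3}$, so (G3) is
restored and Theorem~\ref{t4} is proved.

\section{Conclusions}\label{s6}

For weak endogenous noise, the two gamma rhythms of Eq.~\eqref{fp} are
distinguished by a spike count: one spike per cycle in the fast rhythm, and
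one per two cycles in the slow rhythm. The slow rhythm is a true limit cycle
of the infinite population. Its spike count does not vary with the coupling,
because the effect of the noise in \eqref{id} changes sign with
$\cos\pi\rho$. The noise leaves a finite trace as it vanishes, since the
density in \eqref{lim} is not Lorentzian. This explains why the noiseless
Lorentzian reduction does not contain this attractor.

For the parameters of Appendix A of \cite{bi}, one finds $g\simeq11$,
$\sigma\simeq28$ and $\sqrt I/(\pi\tau_m)\simeq60$~Hz. The onset ratio of
Theorem~\ref{t4} would give a slow rhythm at $48$~Hz and a firing rate of
$24$~Hz. The firing rates reported there are about $60$ and $25$~Hz, whereas
balance would give $17$~Hz. This comparison is only indicative, since that
network has fixed random connections and our constants $g_1$ and $K$ are not
explicit.

Several questions remain open. We have proved stability of the slow rhythm
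only near $g_c$, and we have not shown that the fast bursts converge to a
single cycle. In the balanced limit, with $\tau=0$, we exclude bounded rates
for periodic rhythms with bounded $T$, but we do not prove the half-integer
law there. Theorems~\ref{t1} and \ref{t3} are asymptotic, so they are
compatible with the sparser rhythms seen at finite $K$ \cite{divolo22,shot}.
Aperiodic states, heterogeneous in-degrees and the non-Poissonian input of a
fixed graph lie outside our analysis.

\appendix

\section{Estimates for the linear equation}\label{aA}

\emph{Lemma~\ref{l1}(a).} Smooth solutions exist, since they are averages of
the initial density transported by a stochastic flow of M\"obius maps. We have
$\partial_\theta^jX^2u=m^2u^{(j+2)}+(2j+3)mm'u^{(j+1)}$, plus terms of order
at most $j$. For a bounded weight $\mu\ge0$ with $\mu_\theta^2\le C\mu$,
integration by parts gives
\[
2\int\mu\,u^{(j)}\partial_\theta^jX^2u\le-\int\mu m^2(u^{(j+1)})^2
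+C\int(\mu+m^2)(u^{(j)})^2+C\sum_{l<j}\|u^{(l)}\|_0^2 .
\]
We use this with $\mu=1$ for $j\le k$. For $j=k+1$ we take
$\mu=\int_0^sB(s')m(\theta-s+s')^2ds'$. This weight satisfies
$\mu_s+\mu_\theta=Bm^2$ and, by Cauchy--Schwarz, $\mu_\theta^2\le4\mu\int B$.
Put $E=\|u\|_k^2+c\int\mu(u^{(k+1)})^2$. For small $c$, the terms
$cB\int m^2(u^{(k+1)})^2$ are absorbed by the dissipation at order $k$. Hence
$E'\le CBE$, and (a) follows.

\emph{Lemma~\ref{l1}(b).} On functions of zero mean we use the classical
M\"obius-invariant norm $|u|^2=\sum_{n\ne0}|u_n|^2/|n|$. Since
$(Xu)_n=in(u_n-\frac12u_{n-1}-\frac12u_{n+1})$, both $X$ and
$\partial_\theta$ are skew for this norm. Hence
$(|u|^2)'=-2\eta b|Xu|^2$. Also $X$ is injective, because a constant $mu$ must
vanish. By compact embedding, for every $\vartheta>0$,
\[
\|u\|_k^2\le\vartheta\|u\|_{k+1}^2+C_\vartheta|Xu|^2 .
\]
Let $u^0,u^1$ be the values at the ends of an interval of length $2P$. On this
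interval $\mu_*\ge c\eta$, because $m(\theta)^2+m(\theta+P)^2\ge c$. Moreover,
$u(s)$ differs from a rotation of $u^1$ by $O(\eta\|u^0\|_k)$ in $H^1$.
Therefore
\begin{align*}
\|u^1\|_k^2+c_0\eta\|u^1\|_{k+1}^2&\le(1+C_0\eta)\|u^0\|_k^2,\\
|u^1|^2+\frac{2P\eta}{C_\vartheta}
\big(\|u^1\|_k^2-\vartheta\|u^1\|_{k+1}^2\big)
&\le|u^0|^2+C\eta^3\|u^0\|_k^2 .
\end{align*}
Take $\vartheta=c_0/(3C_0)$, and add $A=c_0C_\vartheta/(2P\vartheta)$ times
the second inequality to the first. For small $\eta$, the quantity
$N(u)=(1+2C_0\eta)\|u\|_k^2+A|u|^2$ then satisfies
$N(u^1)+C_0\eta\|u^1\|_k^2\le N(u^0)$. This gives the decay, and Duhamel's
formula gives the rest.

\emph{Lemma~\ref{l2}.} Put $\hat u(\theta,s)=u(\theta+s,s)$. It satisfies
$\hat u_s=\eta[bX_s^2\hat u+q(\theta+s,s)]$, where $X_s$ is $X$ with $m$
replaced by $m_s=m(\theta+s)$. So $\hat u$ converges to a function
$h(\theta)$. Periodicity reads
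\[
(e^{inP}-1)\,\hat u_n(0)=\eta P\av{bX_s^2\hat u+q(\theta+s,s)}_n .
\]
This forces $h_n=0$ if $e^{inP_0}\ne1$. For the other modes we divide by
$\eta P$ and use $X_s^2h=[m_s^2h'+\frac12(m_s^2)'h]'$, with
$m^2=\frac32-2\cos\theta+\frac12\cos2\theta$. This gives \eqref{avg}, or
$h_n=0$ for $n\ne0$ if $\delta$ is infinite.

Finally, $\cL(f-1)=\eta bX^21$, so $f$ is bounded by Lemma~\ref{l1}(b). Each
of its limits is either $1$ or a nonnegative, nonzero solution of \eqref{avg}
with $q=0$ and $\alpha\ge1$. Such a solution cannot have a double zero, so it
is positive.

\emph{Smoothness of the semiflow.} In the fixed frame, the generator is affine
in $Y$. The $j$th derivative of its propagator with respect to $Y\in C[0,t]$
and $g$ is an iterated Duhamel integral. It contains at most $j+1$
propagators, separated by differential operators of order at most two. For
data in $H^{20}$, the rate $R\in C[0,t]$ is therefore a $C^8$ function of
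$(p(0),Y,g)$. The implicit function theorem gives the same smoothness for the
solution of the Volterra equation $\tau\dot Y=R-Y$. At a fixed $t>0$, one
propagator in each product runs for a time at least $t/(j+1)$. By
Lemma~\ref{l1}(a) it restores the lost derivatives, and one more. So the
time-$t$ map is $C^8$ with compact derivative. Continuity at $t=0$ follows
from Lemma~\ref{l1}(a) and the density of smooth data.

\section{The higher resonances}\label{aB}

We complete the proof of Lemma~\ref{l3}. For $n=1,2$ put
$\zeta_n=e^{ins}(\partial_s+in)^{-1}b$, so that $\zeta_n'=e^{ins}b$. By
\eqref{X},
\[
e^{4is}q_4=\tfrac32\zeta_2\zeta_2',\qquad
e^{3is}q_3=-\tfrac{15}4\zeta_1'\zeta_2-\tfrac34\zeta_1\zeta_2' .
\]
If $e^{4iP_0}=1$, the first expression is the derivative of a periodic
function. Hence $h_4=0$ in all cases. The second expression is multiplied by
$e^{6i\ell}$ under $s\to s+2\ell$. Hence $h_3=0$ unless $\ell$ is $\pi/3$ or
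$2\pi/3$. For these values, integration by parts gives
$\av{e^{3is}q_3}=\frac32\av{\zeta_2'\zeta_1-\zeta_1'\zeta_2}$. As a bilinear
form in the differentiated and undifferentiated factors, this is symmetric.

Write $b=\int\mathbf 1_{[-y,y]}\,d\nu(y)$ on $[-\ell,\ell]$. Here $\nu\ge0$ is
a measure on $(0,\ell]$ with $\int y\,d\nu=\ell$. For a single indicator and
$|s|<y$,
\[
\zeta_n=\frac{e^{ins}-c_n}{in},\qquad c_n=\frac{\sin n(\ell-y)}{\sin n\ell}.
\]
On two indicators of half-widths $x\le y$, the form therefore equals
$3\Gamma(x,y)/(4i\ell)$, where
\begin{align}
\Gamma(x,y)&=\tfrac13\sin3x-c_1\sin2x+c_2\sin x\nonumber\\
&=\sin x\Big[\frac{4\phi(y)}{3\cos\ell}+(\cos x-\cos y)
\big(\tfrac43\cos x-\tfrac23\cos y+2\cot\ell\,\sin y\big)\Big]\label{Gam}
\end{align}
and $\phi(y)=\sin y\,\sin(\ell-y)$. Extend $\Gamma$ symmetrically. The odd
part of $-\Phi[b]$ is then
\begin{equation}\label{odd}
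\int\cG(s,y)\,d\nu(y)
+\frac{\sin3s}{9\ell\,[1+(2\delta/9)^2]}\iint\Gamma\,d\nu\,d\nu .
\end{equation}

For $\ell=\pi/3$, every factor in \eqref{Gam} is nonnegative, and so is
$\sin3s$ on $(0,\ell)$. The second term of \eqref{odd} reinforces the first.

For $\ell=2\pi/3$, the last factor in \eqref{Gam} equals
$\frac43[\cos x-\cos(y-\pi/3)]$, which has modulus at most $2$. Also
\[
\cos x-\cos y\le y-x\le\frac{y(\ell-x)}\ell\le\frac{y\sin(\ell-x)}{\sin\ell}.
\]
Hence $|\Gamma|\le\frac83[x\phi(y)+y\phi(x)]$. Since
$|\sin3s|\le2\sqrt3\,\phi(s)$, the second term of \eqref{odd} has modulus at
most $\frac{32\sqrt3}{27}\phi(s)\int\phi\,d\nu$. On the other hand,
\[
\cos s_1\cos s_2-\cos\ell
=\sin(\ell-s_1)\sin(\ell-s_2)-\cos\ell\,[1-\cos(s-y)] .
\]
As $\cos\ell<0$, Eq.~\eqref{G} gives
$-\cG(s,y)\ge\frac4{\sqrt3}\phi(s)\phi(y)$. The second term of \eqref{odd} is
thus at most $8/9$ of the first in modulus, which completes the proof.

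\section{The half-integer rhythm at strong coupling}\label{aC}

We prove Theorem~\ref{t2} for $\gamma=g/\pi\to\infty$. Put $w=\gamma W$ and
$W=\psi^2$. Equations~\eqref{f} and \eqref{w} give
\begin{equation}\label{psi}
4\psi''+\psi+F/\psi=\gamma^{-2}\psi^{-3},\qquad
B=\frac{\ep F}{2\pi\gamma^2W^2}.
\end{equation}
The energy $E=4\psi'^2+W+F\log W+\gamma^{-2}/W$ satisfies
\begin{equation}\label{E}
E'=F'\log W,\qquad 2W''=E-2W-F-F\log W .
\end{equation}

\emph{One excursion.} Fix a small $r>0$. Let $|P-\pi|\le r$, and let $F$ be
any $P$-periodic function that obeys the bounds of Lemma~\ref{l2}. Solve
\eqref{psi} in both directions from $\psi(0)=M\in[M_0^{-1},M_0]$ and
$\psi'(0)=0$.

While $W\ge1/\gamma$ we have $4\psi''\le-\psi-c/\psi$. So $\psi$ is concave
and reaches this level within time $\pi$ on either side. Concavity bounds
$\int|\log W|$, and hence $E$. Below this level, as long as $E$ stays bounded,
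the definition of $E$ gives $W\ge c\gamma^{-2}/\log\gamma$, and \eqref{E}
gives $W''\asymp\log\gamma$. Thus $W$ reaches a nondegenerate minimum within
time $O(\gamma^{-1/2})$, during which $E$ changes by $o(1)$.

Call the two minima $W_\pm=W(s_\pm)$, with $s_-<0<s_+$. They depend
continuously on the data. In the two layers where $W\le1/\gamma$,
\[
\frac{\gamma^{-2}}{W_\pm}=-F(s_\pm)\log W_\pm+O(1)\asymp\log\gamma,\qquad
W\asymp W_\pm+(s-s_\pm)^2\log\gamma .
\]
It follows that $\int_{s_-}^{s_+}B\asymp\ep\gamma\log\gamma\to0$, and that
this integral concentrates at $s_\pm$.

Next consider $\int_{s_-}^{s_+}ds/(2\gamma W)$. By concavity, the region
$W\ge1/\gamma$ contributes $O(\gamma^{-1/2})$. Near each minimum, \eqref{E}
gives $W/W_\pm\to1+y^2$ in the variable $y=(s-s_\pm)/(2\gamma W_\pm)$. By
dominated convergence the integral tends to $\pi$.

Finally, put $S=s_+-s_-$. In the limit $\gamma\to\infty$, this length is
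$O(M)$ for small $M$. It tends to $2\pi$ for large $M$, where
$\psi\simeq M\cos(s/2)$. We choose $M_0$ so that $S<P$ at $M=M_0^{-1}$ and
$S>P$ at $M=M_0$.

\emph{A fixed point.} Stretch $B$ from $[s_-,s_+]$ by the factor $P/S$, and
extend it periodically. Let $F^{\rm new}$ be the periodic response of
\eqref{f} to this $B$. Consider the map
\[
(F,M,P)\mapsto\big(F^{\rm new},\ [M+P-S],\ [P+E(s_+)-E(s_-)]\big).
\]
The brackets denote projection on the allowed intervals, and $F$ is regarded
as a function of $s/P$. By Lemma~\ref{l2}, this map preserves a compact convex
subset of $C^1\times\mathbb R^2$, and it is continuous there. Schauder's
theorem gives a fixed point. By the choice of $M_0$, it has $S=P$.

Suppose that $P=\pi\pm r$ along a sequence of such fixed points. Put
$\ell=P/2$ and move the origin to $s_-$. The modes $|n|\le4$ are nonresonant,
and $b$ tends to $P$ times a Dirac mass at the origin. By \eqref{exp} and
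\eqref{G}, $(F-1)/\eta$ converges in $C^1$ to the odd function
\[
\Phi(s)=-\ell\,\frac{\sin(\ell-s)}{\sin\ell}\,
\frac{\cos(\ell-s)-\cos\ell}{\cos\ell},\qquad0<s<\ell .
\]
Also $\psi$ tends to a concave solution of $4\psi''+\psi+1/\psi=0$ that is
symmetric about $\ell$, and $\log W$ converges in $L^1$. Therefore
\[
\frac{E(s_+)-E(s_-)}\eta\to-2\int_0^\ell\Phi\,\frac{W'}W\,ds .
\]
This limit has the strict sign of $\cos\ell$. So the map moves $P$ into the
interior of its interval, a contradiction.

Hence $|P-\pi|<r$ and $E(s_+)=E(s_-)$. The function
$W+F\log W+\gamma^{-2}/W$ is strictly decreasing for $W\le c\gamma^{-2}$, so
$W_+=W_-$. The excursion thus extends to a periodic solution of \eqref{f} and
\eqref{w}, that is, to a rhythm. Its period $T=\int ds/(2\gamma W)$ tends to
$\pi$. The mean angular velocity is $1+O(\eta)$, so
$\rho=P/(2\pi)+O(\eta)$. Since $r$ is arbitrary, the rhythms can be chosen
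with $\rho\to1/2$.

\end{document}
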